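\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{definition}{\bf{Definition}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\fD}{\mathsf{D}}
\newcommand{\fM}{\mathsf{M}}
\newcommand{\fR}{\mathsf{R}}
\newcommand{\Cl}{\mathcal{C}^l}
\newcommand{\alg}{\texttt{QHetFed}}

\begin{document}

\title{A Short Proof of a Corrected Optimality Gap for Quantized
Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
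This paper gives a short convergence proof for QHetFed, the hierarchical
federated learning algorithm of Azimi-Abarghouyi and Fodor. Their bound on
the optimality gap cannot be proved as stated, because it fails already for
a scalar quadratic loss. We prove a corrected bound under the same
assumptions and with the same convergence factor, for every learning rate
below one half of the original limit. Its error term is the original one
multiplied by an explicit factor, which tends to one as the learning rate
tends to zero. Two examples show that the fraction one half cannot be
increased and that the factor cannot be removed. The proof describes a
global iteration by two quadratic forms and estimates them with the
Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ierarchical} federated learning (FL) places edge servers
between the devices and the cloud, so that most of the training traffic
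stays local. Quantizing the uploads reduces the traffic further. A
convergence analysis of such a system must account for sampling noise, two
layers of quantization, and the differences between the local datasets.

The \alg{} algorithm of Azimi-Abarghouyi and Fodor \cite{source} divides
each global iteration into two phases. In the first, the devices of a set
move together along their averaged quantized gradients. In the second, they
train separately, after which their models are aggregated. The main result
of \cite{source}, its Theorem~1, states that the optimality gap decreases
geometrically down to an explicit error level.

In this paper, we look for a simple proof of that result. The statement
turns out to be false as printed, so the theorem we prove is necessarily
weaker. It differs in two respects, the range of the learning rate and a
factor in the error term, and we show that a change is needed in each.

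\subsection{State of the Art}

FL with local steps and unbiased quantization is analyzed for a single
server in \cite{fedpaq}, for two aggregation layers in \cite{liu}, and for
any number of layers in \cite{multi}. The hierarchical results in
\cite{liu,multi} assume that each device samples an unbiased gradient of the
global loss, and thus do not cover heterogeneous data. The only derivation
of the \alg{} bound known to us is the appendix of \cite{source}. It expands
each contribution separately, in more than thirty displays, and omits
several cross terms on the way. We are not aware of an earlier correction.

Several ingredients of our proof are known. As in \cite{liu,source}, we
expand the loss at the current global model, polarize the linear term, and
use the resulting negative squares to absorb the errors. Viewing a whole
round as one inexact gradient step is common, see for example
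\cite{reddi,wang}. We treat a local gradient as a global gradient with
bounded bias, which is the model studied in \cite{biased}, and we conclude
with the standard Polyak--\L{}ojasiewicz recursion \cite{karimi}. Later
gradients depend on earlier noise, and \cite[Lemma~4]{scaffold} separates
the two at the cost of a factor of two. Here, we instead center the
gradients before estimating their correlation with the noise, which leads to
the sharp range of learning rates.

\subsection{Contributions}

\textit{Short Convergence Analysis:} We express the drift of the devices and
the size of the cloud update by two quadratic forms in the array of all
gradients of one iteration. The constants of \cite{source} are obtained by
counting the terms of these forms, and one calculation handles all cross
terms. The proof is self-contained.

\textit{Corrected Optimality Gap:} The bound keeps the assumptions and the
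convergence factor of \cite{source}, and allows arbitrary set sizes, dataset
sizes, iteration counts, and quantization variances. Its error term agrees
with the original one to leading order in the learning rate.

\textit{Necessity of the Corrections:} The original convergence factor can
fail at any fraction above one half of the original learning rate limit. The
original error term can fail at any fraction, however small, even if all
devices hold the same data.

\section{Hierarchical Scheme}

\subsection{Learning Algorithm}

There are $N$ devices, partitioned into sets
$\mathcal{C}^1,\ldots,\mathcal{C}^C$ of sizes $N_1,\ldots,N_C$. Device $n$
has the local loss $F_n:\mathbb{R}^d\to\mathbb{R}$. The global loss $F$ is
the average of the $F_n$ weighted by the dataset sizes, and $F^*$ is its
minimum. We exclude the trivial case of constant $F$.

A global iteration has $\tau\geq1$ intra-set steps followed by $\gamma\geq1$
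local steps. We index them together by $k=0,\ldots,K-1$, where
$K=\tau+\gamma$. For an array of vectors $\bv=(\bv_{n,k})$ and $n\in\Cl$,
write
\begin{align}
\hat{\bv}_{n,k}=
\begin{cases}
\frac{1}{N_l}\sum_{m\in\Cl}\bv_{m,k}, & k<\tau,\\
\bv_{n,k}, & k\geq\tau.
\end{cases}
\end{align}
In global iteration $t$, device $n$ starts at $\bx_{n,0}=\bw_t$. At step
$k$, it draws a mini-batch $\boldsymbol\xi_{n,k}$ of size $B$ and computes
\begin{align}
\bg_{n,k}=
\begin{cases}
Q_1\bigl(\nabla F_n(\bx_{n,k},\boldsymbol\xi_{n,k})\bigr), & k<\tau,\\
\nabla F_n(\bx_{n,k},\boldsymbol\xi_{n,k}), & k\geq\tau,
\end{cases}
\end{align}
where $Q_1$ is the device quantizer. With the learning rate $\mu>0$, its
model becomes
\begin{align}
\label{step}
\bx_{n,k+1}=\bx_{n,k}-\mu\hat{\bg}_{n,k}.
\end{align}
After $K$ steps, the edge servers and the cloud server form
\begin{align}
\label{edge}
\bw_{t+1}^l&=\frac{1}{N_l}\sum_{n\in\Cl}
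\bigl(\bx_{n,\tau}+Q_1(\bx_{n,K}-\bx_{n,\tau})\bigr),\\
\label{cloud}
\bw_{t+1}&=\bw_t+\frac1N\sum_l N_l\,Q_2(\bw_{t+1}^l-\bw_t),
\end{align}
where $Q_2$ is the edge quantizer. This is Algorithm~1 of \cite{source}. As
there, every mini-batch and every use of a quantizer draws fresh,
independent randomness.

\textbf{Assumption 1 (Unbiased Quantization):} For $i=1,2$ and all $\bx$, we
have $\E\,Q_i(\bx)=\bx$ and $\E\|Q_i(\bx)-\bx\|^2\leq q_i\|\bx\|^2$.

\subsection{Convergence Analysis}

The following definition and assumptions are also those of \cite{source}.

\begin{definition}
The data heterogeneity, taken to be finite, is
$G^2=\max_n\sup_{\bw}\|\nabla F(\bw)-\nabla F_n(\bw)\|^2$.
\end{definition}

\textbf{Assumption 2 (Lipschitz-Continuous Gradient):} $\nabla F$ is
$L$-Lipschitz. Consequently, for all $\bw$ and $\bx$,
\begin{align}
\label{smooth}
\bigl|F(\bw+\bx)-F(\bw)-\nabla F(\bw)^\top\bx\bigr|\leq\frac L2\|\bx\|^2.
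\end{align}

\textbf{Assumption 3 (Gradient Variance Bound):} The mini-batch gradient
$\nabla F_n(\bw,\boldsymbol\xi)$ has mean $\nabla F_n(\bw)$, and
$\E\|\nabla F_n(\bw,\boldsymbol\xi)-\nabla F_n(\bw)\|^2\leq\sigma^2/B$.

\textbf{Assumption 4 (Polyak--\L{}ojasiewicz Inequality):} For some
$\delta\geq0$ and all $\bw$, we have
$\|\nabla F(\bw)\|^2\geq2\delta(F(\bw)-F^*)$.

To state the original and the corrected bounds, let
\begin{gather*}
\Phi=\tau\gamma+\frac{\tau(\tau-1)}{2},\qquad
\Psi=\frac{\gamma(\gamma-1)}{2},\\
p=1+\frac{q_2\max_lN_l}{N},\quad
r=\frac{q_1(1+q_2)}{N},\quad
\rho=\frac{q_1K}{\min_lN_l}.
\end{gather*}
The two learning rate conditions of \cite[Theorem~1]{source} are
\begin{align}
\label{con1}
L^2\mu^2(\Phi+\rho)+L\mu(\tau p+r)&\leq1,\\
\label{con2}
L^2\mu^2\Psi+L\mu\gamma(p+r)&\leq1.
\end{align}
Let $\bar\mu$ be the largest $\mu$ that satisfies both. The claim of
\cite{source} is that, for all $\mu\leq\bar\mu$,
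\begin{align}
\label{original}
\E F(\bw_T)-F^*\leq c^T\bigl(\E F(\bw_0)-F^*\bigr)+\frac{1-c^T}{1-c}\,e,
\end{align}
where $c=1-\mu K\delta$ and $e=e_\sigma+e_G$, with
\begin{align}
e_\sigma&=\frac{L\mu^2}{2}\frac{\sigma^2}{B}
\biggl(L\mu\Bigl[\frac CN(1+q_1)\Phi+\Psi\Bigr]\nonumber\\
&\hspace{70pt}+\frac KN(1+q_1)(1+q_2)\biggr),\\
e_G&=\frac{\mu K}{2}G^2.
\end{align}
If $c=1$, the fraction in \eqref{original} is read as $T$.

A single device with $F(w)=w^2/2$, exact gradients, no quantization, and
$\tau=\gamma=1$ refutes this claim. Indeed, $L=\delta=1$, and $\mu=1/2$
satisfies \eqref{con1} and \eqref{con2} with $c=e=0$. Then \eqref{original}
asserts that $w_1=0$, whereas $w_1=w_0/4$. The corrected statement is as
follows.

\begin{theorem}
\label{main}
Let Assumptions 1--4 hold and let $\mu<\bar\mu/2$. For any $\theta$ with
$\sqrt{2\mu/\bar\mu}\leq\theta<1$ and any $T\geq1$, the optimality gap of
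\alg{} satisfies
\begin{align}
\label{gap}
\E F(\bw_T)-F^*\leq c^T\bigl(\E F(\bw_0)-F^*\bigr)
+\frac{1-c^T}{1-c}\,e_\theta,
\end{align}
where $c=1-\mu K\delta$ and
\begin{align}
e_\theta=\frac{1+\theta}{1-\theta}
\bigl(\sqrt{e_\sigma}+\sqrt{e_G}\bigr)^2.
\end{align}
\end{theorem}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{remark}
We always have $e_\theta\leq2\frac{1+\theta}{1-\theta}\,e$, and the factor
$2$ disappears if $G=0$ or $\sigma=0$. If $\theta=\sqrt{2\mu/\bar\mu}$ and
$\mu\to0$ with the other parameters fixed, then
$e_\theta=(1+O(\sqrt\mu))\,e$, because either $G=0$ or
$e_\sigma/e_G=O(\mu)$.
\end{remark}

\begin{remark}
The design rule of \cite[Corollary~1]{source} survives the correction. For
fixed $K$, the sum $\Phi+\Psi=K(K-1)/2$ is constant and $\Phi$ grows with
$\tau$. Hence, among the pairs $(\tau,\gamma)$ for which given values of
$\mu$ and $\theta$ are admissible, $e_\theta$ is nonincreasing in $\tau$ if
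$q_1<N/C-1$ and nondecreasing if $q_1>N/C-1$.
\end{remark}

The same proof gives a counterpart of the convergence rate in
\cite[Lemma~2]{source}.

\begin{corollary}
Under Assumptions 1--3, with $\mu$ and $\theta$ as in Theorem~\ref{main},
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bw_t)\|^2\leq
\frac{2(\E F(\bw_0)-F^*)}{\mu KT}+\frac{2e_\theta}{\mu K}.
\end{align}
\end{corollary}

\begin{IEEEproof}
Take total expectations in \eqref{oneround} in the Appendix, sum over $t$,
and use $F(\bw_T)\geq F^*$.
\end{IEEEproof}

\section{Comparison with the Original Bound}

When the appendix of \cite{source} expands squared norms, it omits three
kinds of cross terms: between the two phases, between the accumulated
gradients and the accumulated noise, and between the heterogeneity and the
drift. It also applies the Lipschitz bound to $\nabla F_n$, although
Assumption~2 provides it only for $\nabla F$. The next two lemmas show that
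each of the first two omissions makes the statement itself fail. The lemmas
are not used in the proof of Theorem~\ref{main}.

In both, $\tau=\gamma=L=1$, all local losses equal $F$, and $Q_1$ is the
identity with $q_1=0$.\footnote{The identity satisfies Assumption~1 with any
positive variance parameter. All violations in this paper are strict, so by
continuity they persist if a zero $q_i$ is replaced by a small positive
value.} Thus $\Phi=1$, $\Psi=0$, and $\bar\mu^2+p\bar\mu=1$.

\begin{lemma}
\label{ratelemma}
For every $\lambda\in(1/2,1]$, there is an instance satisfying Assumptions
1--4 with $\mu=\lambda\bar\mu$ and $e=0$, such that
$\E F(\bw_1)-F^*>c\,(F(\bw_0)-F^*)$.
\end{lemma}

\begin{IEEEproof}
Take one device with $F(w)=w^2/2$, $\delta=1$, $\sigma=0$, and $w_0\neq0$.
Let $Q_2(x)=(1\pm\sqrt{q_2})x$ with a fair random sign. Then $p=1+q_2$ and
$c=1-2\mu$. The two gradient steps change the model by $-yw_0$, where
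$y=2\mu-\mu^2$. Therefore,
\begin{align*}
\frac{\E F(w_1)}{F(w_0)}&=1-2y+py^2\\
&=c+\mu\bigl[p\mu(2-\mu)^2-2+2\mu\bigr].
\end{align*}
As $q_2\to\infty$, we have $\mu\to0$ and $p\mu\to\lambda$, so the bracket
tends to $4\lambda-2>0$.
\end{IEEEproof}

\begin{lemma}
\label{errorlemma}
For every $\lambda\in(0,1]$, there is an instance satisfying Assumptions
1--4 with $\mu=\lambda\bar\mu$ and identical local datasets, such that
$\E F(\bw_1)>F(\bw_0)+e$.
\end{lemma}

\begin{IEEEproof}
We start on a concave part of the loss, where the second step amplifies the
noise of the first. Take $C=N$ and $q_2=60N$. Then $p=61$, so
$\mu=\lambda\bar\mu<1/61$ does not depend on $N$, and we choose
$N\geq1/\mu$. For $\bw=(\alpha,\beta)$, let $F(\bw)=f(\alpha)+\beta^2/2$,
where $f(0)=0$ and
\begin{align*}
f'(\alpha)=
\begin{cases}
\alpha, & \alpha\leq3,\\
6-\alpha, & 3\leq\alpha\leq5,\\
\alpha-4, & \alpha\geq5.
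\end{cases}
\end{align*}
Then $L=1$. Since $1/5\leq f'(\alpha)/\alpha\leq1$ for $\alpha\neq0$, we
have $0\leq2F(\bw)\leq\|\bw\|^2\leq25\|\nabla F(\bw)\|^2$, so Assumption~4
holds with $\delta=1/25$. Each device holds the two samples $\xi=\pm\sigma$,
where $\sigma=1/(2\mu)$, with sample loss $F(\bw)+\xi\alpha$ and $B=1$. Let
$Q_2(\bx)=\bx\pm(0,\sqrt{q_2}\,\|\bx\|)$ with a fair random sign, and let
$\bw_0=(4,0)$.

The first step keeps $\alpha$ in $[3,5]$. Hence device $n$ moves in total by
$(-X_n,0)$, where
\begin{align*}
X_n=\mu\bigl(4+2\mu+(1+\mu)\xi_{n,0}+\xi_{n,1}\bigr).
\end{align*}
The $X_n$ are independent, with mean in $[0,5\mu]$ and variance
$((1+\mu)^2+1)/4\in[(1+\mu)/2,1]$. If $\bar X$ is their average, then
$\bw_1=(4-\bar X,\beta_1)$, where
\begin{align*}
\tfrac12\E\beta_1^2=\frac{q_2}{2N}\,\E X_1^2\geq15+15\mu.
\end{align*}
Moreover, $\E\bar X^2\leq25\mu^2+1/N\leq2\mu$, so \eqref{smooth} gives
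\begin{align*}
\E f(4-\bar X)\geq f(4)-2\,\E\bar X-\tfrac12\E\bar X^2\geq f(4)-11\mu.
\end{align*}
Thus $\E F(\bw_1)\geq F(\bw_0)+15+4\mu$, whereas
$e=(\mu+2/N+120)/8\leq15+3\mu/8$.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{ratelemma}, a general bound with the factor $c$ cannot extend
beyond $\bar\mu/2$, whatever multiple of $e$ is allowed. By
Lemma~\ref{errorlemma}, restricting $\mu$ to a smaller fraction of $\bar\mu$
does not restore the error term $e$, even if $c$ is replaced by $1$. Both
changes in Theorem~\ref{main} are therefore needed, and the fraction $1/2$
is the best possible. We do not claim that $e_\theta$ is the smallest valid
error term.
\end{remark}

\section{Conclusions}

We gave a short proof of an optimality gap bound for \alg{}, based on two
quadratic forms that describe one global iteration. The bound stated in
\cite{source} is false, but its convergence factor is valid below one half
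of the stated learning rate limit, and its error term is valid to leading
order in the learning rate. Its rule for dividing the steps between the two
phases also applies to the corrected bound.

\appendix[Proof of Theorem~\ref{main}]

We fix a global iteration $t$ and condition on its past until the last step.
For random arrays $\bv=(\bv_{n,k})$, we use the norm
\begin{align*}
|\bv|^2=\frac1N\sum_{n,k}\E\|\bv_{n,k}\|^2
\end{align*}
and its inner product $\langle\cdot,\cdot\rangle$. We write
$\bv=\bv'+\bv''$, where $\bv'$ keeps the entries with $k<\tau$ and $\bv''$
keeps the others. Define the arrays
\begin{gather*}
\bu_{n,k}=\nabla F(\bw_t),\quad
\bh_{n,k}=\nabla F_n(\bx_{n,k}),\quad
\bz=\bg-\bh.
\end{gather*}
All second moments are finite, since $\nabla F_n$ grows at most linearly.
Given the steps before $k$, the vectors $\bz_{n,k}$ are centered and
independent over $n$. Hence the entries of $\bz$ have mean zero and are
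pairwise orthogonal in expectation. With $s^2=\sigma^2/B$, Assumptions 1
and~3 give
\begin{align}
\label{noise}
\E\|\bz_{n,k}\|^2\leq
\begin{cases}
q_1\E\|\bh_{n,k}\|^2+(1+q_1)s^2, & k<\tau,\\
s^2, & k\geq\tau.
\end{cases}
\end{align}

\textit{Step 1: Two quadratic forms.} Define the nonnegative quadratic forms
\begin{align*}
\fD(\bv)&=\frac{L^2\mu^2}{N}\sum_{n,k}
\E\Bigl\|\sum_{j<k}\hat{\bv}_{n,j}\Bigr\|^2,\\
\fM(\bv)&=\frac{L\mu}{N^2}\,\E\biggl\{
\Bigl\|\sum_{n,k}\bv_{n,k}\Bigr\|^2
+q_2\sum_l\Bigl\|\sum_{n\in\Cl,\,k}\bv_{n,k}\Bigr\|^2\\
&\hspace{55pt}+q_1(1+q_2)\sum_n
\Bigl\|\sum_{k\geq\tau}\bv_{n,k}\Bigr\|^2\biggr\}.
\end{align*}
The first measures the drift. Inserting $\nabla F(\bx_{n,k})$ shows that
$\|\bh_{n,k}-\bu_{n,k}\|\leq G+L\|\bx_{n,k}-\bw_t\|$. By \eqref{step} and
the triangle inequality,
\begin{align}
\label{drift}
|\bh-\bu|\leq\Gamma+\sqrt{\fD(\bg)},\qquad\Gamma=\sqrt K\,G.
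\end{align}
The second bounds the update $\boldsymbol\Delta=\bw_{t+1}-\bw_t$. Let
$\boldsymbol\eta_n$ be the quantization error of device $n$ in \eqref{edge}.
Then
\begin{align*}
\by_l:=N_l(\bw_{t+1}^l-\bw_t)
=\sum_{n\in\Cl}\Bigl(\boldsymbol\eta_n-\mu\sum_k\bg_{n,k}\Bigr),
\end{align*}
and Assumption~1 applied to \eqref{cloud} gives
\begin{align*}
N^2\,\E\|\boldsymbol\Delta\|^2\leq
\E\Bigl\|\sum_l\by_l\Bigr\|^2+q_2\sum_l\E\|\by_l\|^2.
\end{align*}
Given $\bg$, the $\boldsymbol\eta_n$ are independent and centered, with
second moments at most $q_1\mu^2\|\sum_{k\geq\tau}\bg_{n,k}\|^2$. Therefore
$L\,\E\|\boldsymbol\Delta\|^2\leq\mu\fM(\bg)$. By unbiasedness,
$\nabla F(\bw_t)^\top\E\boldsymbol\Delta=-\mu\langle\bu,\bh\rangle$. Using
\eqref{smooth} and $-2\langle\bu,\bh\rangle=|\bh-\bu|^2-|\bu|^2-|\bh|^2$, we
obtain
\begin{align}
\label{descent}
\E F(\bw_{t+1})\leq{}&F(\bw_t)-\frac{\mu K}{2}\|\nabla F(\bw_t)\|^2
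\nonumber\\
&+\frac\mu2\bigl(|\bh-\bu|^2+\fM(\bg)-|\bh|^2\bigr).
\end{align}
We will show that the last term is at most $e_\theta$.

\textit{Step 2: Counting terms.} Among the pairs $0\leq j<k<K$, exactly
$\Phi$ have $j<\tau$ and $\Psi$ have $j\geq\tau$. Apply
$\|\sum_{i=1}^m\mathbf{a}_i\|^2\leq m\sum_{i=1}^m\|\mathbf{a}_i\|^2$ to each
squared sum in $\fD$ and $\fM$, counting only the terms of one phase. Since
averaging within the sets does not increase $|\cdot|$, every array $\bv$
satisfies
\begin{align}
\label{phases}
\begin{aligned}
\fD(\bv')&\leq L^2\mu^2\Phi|\bv'|^2,&
\fM(\bv')&\leq L\mu\tau p|\bv'|^2,\\
\fD(\bv'')&\leq L^2\mu^2\Psi|\bv''|^2,&
\fM(\bv'')&\leq L\mu\gamma(p+r)|\bv''|^2.
\end{aligned}
\end{align}
For the noise, orthogonality gives the identities
\begin{align*}
\fD(\bz)&=\frac{L^2\mu^2}{N}\sum_{j<k<K}\sum_n\E\|\hat{\bz}_{n,j}\|^2,\\
\fM(\bz)&=\frac{L\mu}{N}(1+q_2)\bigl(|\bz'|^2+(1+q_1)|\bz''|^2\bigr),
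\end{align*}
and also
$\sum_{n\in\Cl}\E\|\hat{\bz}_{n,j}\|^2
=N_l^{-1}\sum_{n\in\Cl}\E\|\bz_{n,j}\|^2$ for $j<\tau$. Each $j$ occurs in
at most $K$ pairs, so \eqref{noise} yields
\begin{align}
\label{noiseforms}
\begin{aligned}
\fD(\bz)&\leq L^2\mu^2\Bigl(\rho|\bh'|^2
+s^2\Bigl[\frac CN(1+q_1)\Phi+\Psi\Bigr]\Bigr),\\
\fM(\bz)&\leq L\mu\Bigl(r|\bh'|^2+s^2\frac KN(1+q_1)(1+q_2)\Bigr).
\end{aligned}
\end{align}
The two terms containing $s^2$ add up to $\Sigma=2e_\sigma/\mu$.

Now set $\fR=(1+\theta)\fD+\fM$. We have $\mu\leq\theta^2\bar\mu/2$ and
$(1+\theta)\mu\leq\bar\mu$. Hence \eqref{con1} and \eqref{con2}, which hold
at $\bar\mu$, imply
\begin{align*}
(1+\theta)L^2\mu^2(\Phi+\rho)+L\mu(\tau p+r)&\leq\theta^2/2,\\
(1+\theta)L^2\mu^2\Psi+L\mu\gamma(p+r)&\leq\theta^2/2.
\end{align*}
Combine these with \eqref{phases}, \eqref{noiseforms}, the inequality
$\fR(\bv)\leq2\fR(\bv')+2\fR(\bv'')$, and $1+\theta\leq2$. The result is
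\begin{align}
\label{Rnorm}
\fR(\bv)&\leq\theta^2|\bv|^2\quad\text{for every }\bv,\\
\label{Rsum}
\fR(\bh)+(1+\theta)\fR(\bz)&\leq\theta^2|\bh|^2+(1+\theta)^2\Sigma\leq Y^2,
\end{align}
where $Y=\theta|\bh|+(1+\theta)\sqrt\Sigma$.

\textit{Step 3: Centering.} Let $\fR(\cdot,\cdot)$ be the symmetric bilinear
form of $\fR$, and put $a=\sqrt{\fD(\bg)}$ and $b=\sqrt{\fR(\bz)}\leq Y$.
The array $\bu$ and the coefficients of $\fR$ are deterministic, and $\bz$
has mean zero. Hence $\fR(\bu,\bz)=0$, and
\begin{align*}
\fR(\bg)&=\fR(\bh)+b^2+2\fR(\bh-\bu,\bz)\\
&\leq\fR(\bh)+b^2+2\theta(\Gamma+a)b\\
&\leq Y^2+2\theta\Gamma Y+\theta a^2.
\end{align*}
The second line is the Cauchy--Schwarz inequality for $\fR$, together with
\eqref{Rnorm} and \eqref{drift}. The third uses $2ab\leq a^2+b^2$ and
\eqref{Rsum}. Since $\fR(\bg)=(1+\theta)a^2+\fM(\bg)$, the term $\theta a^2$
cancels, and we are left with $a^2+\fM(\bg)\leq(Y+\theta\Gamma)^2$. Using
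\eqref{drift} once more,
\begin{align*}
|\bh-\bu|^2+\fM(\bg)
&\leq\Bigl(\Gamma+\sqrt{a^2+\fM(\bg)}\Bigr)^2\\
&\leq\bigl(\theta|\bh|+(1+\theta)(\Gamma+\sqrt\Sigma)\bigr)^2\\
&\leq|\bh|^2+\frac{1+\theta}{1-\theta}(\Gamma+\sqrt\Sigma)^2,
\end{align*}
where the last line is the Cauchy--Schwarz inequality
$(\theta x+y)^2\leq x^2+y^2/(1-\theta^2)$. As $\mu\Gamma^2/2=e_G$ and
$\mu\Sigma/2=e_\sigma$, \eqref{descent} becomes
\begin{align}
\label{oneround}
\E F(\bw_{t+1})\leq F(\bw_t)-\frac{\mu K}{2}\|\nabla F(\bw_t)\|^2+e_\theta.
\end{align}

\textit{Step 4: Recursion.} Applying Assumption~4 and taking total
expectations, we get
\begin{align}
\label{recursion}
\E F(\bw_{t+1})-F^*\leq c\,\bigl(\E F(\bw_t)-F^*\bigr)+e_\theta.
\end{align}
It remains to check that $c\geq0$. Choosing $\bx=-\nabla F(\bw)/L$ in
\eqref{smooth} gives $\|\nabla F(\bw)\|^2\leq2L(F(\bw)-F^*)$, so
$\delta\leq L$. By \eqref{con1} and \eqref{con2}, $L\bar\mu\tau\leq1$ and
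$L\bar\mu\gamma\leq1$, and thus $\mu K\delta\leq L\bar\mu K/2\leq1$.
Iterating \eqref{recursion} over $t=0,\ldots,T-1$ proves \eqref{gap}.
\hfill$\blacksquare$

\end{document}
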